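# Linesearch methods for equilibrium problems and infinitely many nonexpansive mappings: an exact convergence criterion in each dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a projection method with an Armijo-type linesearch for finding a solution of a continuous pseudomonotone equilibrium problem in $\mathbb R^s$ that is also a fixed point of countably many nonexpansive mappings. The mappings are applied with prescribed weights, and the current point keeps a weight bounded away from zero. Each mapping may be replaced by convergent nonexpansive approximations that fix the common solutions. Under the usual convexity and subgradient assumptions we find, for every $d$, a condition on the weights that is necessary and sufficient for convergence on all solvable problems whose common solution set has codimension at most $d$ in the set of equilibria. These conditions become strictly stronger as $d\ge1$ grows. When one mapping is used per iteration, with relaxation parameters in a compact subset of $(0,1)$, it suffices that every set of at most $2d$ mappings be visited quasi-cyclically ($d\ge1$). For $d\ge2$ the number $2d$ cannot be lowered.

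**AMS 2020 Mathematics subject classification:** 47H09, 47J25, 52A35, 65K15, 90C33.

**Keywords.** Equilibrium problem, pseudomonotone bifunction, nonexpansive mappings, Armijo-type linesearch, quasi-cyclic order, Helly-type theorem.

## 1 Introduction

Throughout, $C\subset\mathbb R^s$ is a nonempty closed convex set and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The bifunction $f$ is *pseudomonotone* if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0,\qquad\forall x,y\in C.$$
We write $Sol(f,C)$ for the solution set of the equilibrium problem [6]
$$\text{Find }x^*\in C\text{ with }f(x^*,y)\ge0,\quad\forall y\in C.\qquad EP(f,C)$$
A mapping $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz. Its fixed point set $Fix(S)$ is then closed and convex. The projection onto a closed convex set $D$ is denoted by $Pr_D$, and $\dim D$ is the dimension of the affine hull of $D$.

Given a nonempty finite or countable set $\mathcal I$, we consider the problem
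$$\text{Find }x^*\in\Omega:=\bigcap_{i\in\mathcal I}Fix(S_i)\cap Sol(f,C)\tag{1.1}$$
under the following conditions.

$A_1$. $f$ is pseudomonotone and continuous on $C\times C$.

$A_2$. $\Omega\ne\emptyset$.

$A_3$. Every function $f(x,\cdot)$ is convex and subdifferentiable on $C$.

$A_4$. The subgradients $v^k\in\partial_2f(z^k,z^k)$ selected by the method are bounded whenever the points $z^k$ are.

$A_5$. Every $S_i:C\to C$ is nonexpansive.

Anh and Thanh [2] proposed a method that computes a point $w^k$ from $x^k$ by a linesearch and a projection, and then sets
$$x^{k+1}=\alpha_kw^k+(1-\alpha_k)T_k(w^k),\qquad\alpha_k\in[a,b]\subset(0,1),\tag{1.2}$$
where $T_k$ is the $k$-th member of the family. Their Theorem 3.1 asserts convergence to a point of $\Omega$ under $A_1$–$A_5$. Some further hypothesis is needed. Indeed, if $C=\mathbb R$, $f=0$, $x^0=1$, $T_1=0$ and all other $T_k$ are the identity, then the iterates stop at $\alpha_1$, whereas $\Omega=\{0\}$. The proof in [2] assumes in its Step 9 that $\{T_k\}$ converges pointwise to a mapping whose fixed point set is $\bigcap_kFix(T_k)$. Thus it treats the case of a single limit mapping.

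Other methods for infinite families impose a coherence condition on the sequence of mappings [3, 18], combine a growing number of mappings in each iteration [15], or store all previous cuts [16]. They give strong convergence in infinite-dimensional spaces, which we do not consider.

For the plain iteration with $f=0$, the following is known.

- For finite families in $\mathbb R^s$, it suffices that each mapping be used infinitely often, or with divergent total weight [1, 8, 9, 17]. Tseng [17] also studied quasi-cyclic orders for finite families in Hilbert space.
- For infinite families, one usually asks that each index recur with bounded gaps [5, 7]. Other orders for projections onto subspaces are treated in [10].
- Closest to our question, Kong, Pajoohesh and Herman [12] showed for string-averaged projections onto infinitely many sets in $\mathbb R^s$ that divergent weights suffice when the intersection is $s$-dimensional. They showed that this can fail otherwise, and gave sufficient conditions for that case.

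We know of no published condition for infinite families that is exact in a given dimension.

In this paper we keep the linesearch method of [2], but allow countably many limit mappings, used in any order and with any weights that keep $\alpha_k$ away from zero. We determine exactly which orders and weights guarantee convergence. The answer depends on the number
$$\dim Sol(f,C)-\dim\Omega .$$
Convergence holds for all problems in which this number is at most $d$ if and only if the weights satisfy a series condition $(R_d)$. The case $d=s$ settles the question in $\mathbb R^s$. The result contains the corrected theorem of [2], with the bound $\alpha_k\le b$ weakened to $\sum_k(1-\alpha_k)=\infty$. It also shows that divergent weights alone suffice precisely when $d\le1$.

Necessity refers to the class of problems in which, as in [2], the mappings actually applied may only converge to the limit mappings. If each $S_i$ must be applied exactly from the first iteration on, we claim only sufficiency. Example 3.6 shows that the dimension matters in that case too.

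Section 2 contains the algorithm, the condition $(R_d)$ and two lemmas. Section 3 proves the main theorem and derives explicit tests and examples from it. Section 4 treats variational inequalities.

## 2 Preliminaries

For finitely many closed convex sets $C_i$, Aharoni and Censor [1] studied block iterations of the form
$$x^{k+1}=x^k+\sum_i\lambda_{k,i}\big(Pr_{C_i}(x^k)-x^k\big).$$
We use weights of this kind in (1.2). A *schedule* consists of a set $E\subset\mathcal I$ and numbers $\lambda_{k,i}\ge0$ ($k\ge0$, $i\in\mathcal I$) such that, for some $a>0$,
$$\alpha_k:=1-\sum_{i\in\mathcal I}\lambda_{k,i}\ge a,\qquad\forall k\ge0.$$
At iteration $k$ the mapping $S_i$ is represented by a mapping $S_{k,i}$. The set $E$ lists the indices for which this representation is eventually exact. More precisely, we assume:

$A_6$. Every $S_{k,i}:C\to C$ is nonexpansive and fixes all points of $\Omega$. For each $i$, $S_{k,i}\to S_i$ pointwise as $k\to\infty$. For each $i\in E$, $S_{k,i}=S_i$ for all but finitely many $k$.

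The choice $S_{k,i}=S_i$ satisfies $A_6$ for every $E$.

**Algorithm 2.1** *Fix a schedule, $x^0\in C$, $\gamma\in(0,1)$ and $0<\sigma<\beta/2$.*

**Step 1.** *Compute*
$$y^k=\operatorname{argmin}\Big\{f(x^k,y)+\frac\beta2\|y-x^k\|^2:\ y\in C\Big\},\qquad r(x^k)=x^k-y^k.$$
*If $r(x^k)=0$, put $w^k=x^k$ and skip Step 2.*

**Step 2.** *Let $m_k$ be the least positive integer for which $z^k=x^k-\gamma^{m_k}r(x^k)$ satisfies*
$$f(z^k,y^k)\le-\sigma\|r(x^k)\|^2.\tag{2.1}$$
*Select $v^k\in\partial_2f(z^k,z^k)$, and put $H_k=\{x:\langle v^k,x-z^k\rangle\le0\}$ and $w^k=Pr_{C\cap H_k}(x^k)$.*

**Step 3.** *Put $x^{k+1}=\alpha_kw^k+\sum_{i\in\mathcal I}\lambda_{k,i}S_{k,i}(w^k)$ and repeat with $k+1$.*

Steps 1 and 2 are those of [2]. We call a schedule *sequential*, with *order* $c:\{0,1,\dots\}\to\mathcal I$, if $\alpha_k\in[a,b]\subset(0,1)$ and $\lambda_{k,i}=0$ for $i\ne c(k)$. Step 3 is then (1.2) with $T_k=S_{k,c(k)}$. The situation treated in the proof in [2] is that of a one-element set $\mathcal I$ and $E=\emptyset$.

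An *interval* will mean a finite set of consecutive nonnegative integers. For an interval $I$ and a set $J\subset\mathcal I$, put
$$\lambda_i(I)=\sum_{k\in I}\lambda_{k,i},\qquad\theta_J(I)=\sum_{i\notin J}\lambda_i(I).$$

**Definition 2.2** *Let $d\ge0$ be an integer. A **$d$-pattern** $(\Lambda,M)$ consists of a finite set $\Lambda\subset\mathcal I$ and a set $M$ of pairwise disjoint two-element subsets of $\Lambda$ such that*
$$2|\Lambda|-|M|\le3d.\tag{2.2}$$
*A **$d$-route** consists of a $d$-pattern, integers $0\le n_0<n_1<\cdots$, and indices $i_0,i_1,\ldots\in\Lambda$ with $\{i_j,i_{j+1}\}\notin M$ for all $j$. Equal consecutive indices are allowed. Put $I_j=[n_j,n_{j+1})$. The route is an **escape route** if, for every finite set $J\subset E$,*
$$\sum_{j=0}^\infty\Big[\frac1{1+\theta_J(I_j)}+\lambda_{i_j}(I_j)+\lambda_{i_{j+1}}(I_j)\Big]<\infty.\tag{2.3}$$
*The schedule satisfies **Condition $(R_d)$** if no $d$-route is an escape route and*
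$$\sum_{k=0}^\infty\lambda_{k,i}=\infty,\qquad\forall i\in\mathcal I.\tag{2.4}$$

Condition $(R_d)$ involves only the schedule and $d$. To interpret (2.3), think of an orbit that moves, during $I_j$, from a point not fixed by $S_{i_j}$ to a point not fixed by $S_{i_{j+1}}$. The first term is the price of the motion. The other two are the price of meeting these two mappings on the way.

The first lemma collects standard properties of the linesearch (compare [2, 14, 19]). We prove it in the form needed here.

**Lemma 2.3** *Assume $A_1$–$A_4$. Then $Sol(f,C)$ is closed and convex, Steps 1 and 2 are well defined, and*
$$\|w^k-p\|^2\le\|x^k-p\|^2-\|w^k-x^k\|^2,\qquad\forall p\in Sol(f,C).\tag{2.5}$$
*If $\{x^k\}$ is bounded and $\|w^k-x^k\|\to0$, then $r(x^k)\to0$ and every cluster point of $\{x^k\}$ lies in $Sol(f,C)$.*

**Proof.** The set $\{p\in C:f(y,p)\le0\ \forall y\in C\}$ is closed and convex, and it contains $Sol(f,C)$ by pseudomonotonicity. Conversely, let $p$ belong to this set, let $y\in C$, and put $y_t=(1-t)p+ty$ for $t\in(0,1)$. Then
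$$0=f(y_t,y_t)\le(1-t)f(y_t,p)+tf(y_t,y)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\to0$ gives $f(p,y)\ge0$. So the two sets coincide.

Write $r^k=r(x^k)$. Comparing $y^k$ with $x^k$ in Step 1 gives
$$f(x^k,y^k)\le-\frac\beta2\|r^k\|^2.\tag{2.6}$$
Since $\sigma<\beta/2$ and $f$ is continuous, the linesearch terminates when $r^k\ne0$. For $p\in Sol(f,C)$ we have $\langle v^k,p-z^k\rangle\le f(z^k,p)\le0$. Hence $p\in C\cap H_k$, and (2.5) is the usual projection inequality. It is trivial if $r^k=0$.

Now let $\{x^k\}$ be bounded and $\|w^k-x^k\|\to0$. If $\|r^k\|>1$, convexity and (2.6) give
$$f\big(x^k,x^k-r^k/\|r^k\|\big)\le-\frac\beta2\|r^k\|.$$
As $f$ is bounded on compact sets, $\{r^k\}$ is bounded. Hence so are $\{y^k\}$, $\{z^k\}$ and $\{v^k\}$.

For $r^k\ne0$ put $t_k=\gamma^{m_k}$. By (2.1),
$$-(1-t_k)\langle v^k,r^k\rangle=\langle v^k,y^k-z^k\rangle\le f(z^k,y^k)\le-\sigma\|r^k\|^2.$$
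Since $w^k\in H_k$, it follows that
$$\sigma t_k\|r^k\|^2\le\langle v^k,x^k-z^k\rangle\le\langle v^k,x^k-w^k\rangle\to0.$$
Suppose that $x^k\to\bar x$ and $y^k\to\bar y\ne\bar x$ along a subsequence. Then $t_k\to0$ along it, so eventually $m_k\ge2$ and
$$f\big(x^k-(t_k/\gamma)r^k,y^k\big)>-\sigma\|r^k\|^2.$$
In the limit $f(\bar x,\bar y)\ge-\sigma\|\bar x-\bar y\|^2$, which contradicts the limit of (2.6). Thus $r^k\to0$.

If $\bar x$ is a cluster point, the minimality of $y^k$ now yields $f(\bar x,y)+\frac\beta2\|y-\bar x\|^2\ge0$ for all $y\in C$. Replace $y$ by $\bar x+t(y-\bar x)$, use convexity, divide by $t$ and let $t\to0$. This gives $f(\bar x,y)\ge0$. $\square$

The second lemma is the source of the inequality (2.2). Its induction is modelled on Reay's decomposition of positive bases [13]; see also [4].

**Lemma 2.4** *Let $V$ be a Euclidean space of dimension $d$. Let $Q_i$ ($i\in\mathcal I$) be compact convex sets, contained in one bounded subset of $V$, with $\bigcap_iQ_i=\{0\}$. Let $K\subset V\setminus\{0\}$ be compact. Then there are a $d$-pattern $(\Lambda,M)$ and compact sets $D_i$ ($i\in\Lambda$) such that*
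$$K=\bigcup_{i\in\Lambda}D_i,\qquad D_i\cap Q_i=\emptyset\ \ (i\in\Lambda),\qquad D_i\cap D_{i'}=\emptyset\ \ (\{i,i'\}\in M).\tag{2.7}$$

**Proof.** We may allow several sets of the cover to carry the same index, provided they are counted separately in (2.2). Indeed, two such sets can be replaced by their union, and the at most two pairs involving them can be deleted. This does not increase the left side of (2.2).

We argue by induction on $d$. For $d=0$ the set $K$ is empty. Let $d\ge1$ and put
$$h(u)=\inf_{i\in\mathcal I}\max_{x\in Q_i}\langle u,x\rangle,\qquad A=\{u\in V:\|u\|=1,\ h(u)=0\}.$$
The function $h$ is nonnegative and Lipschitz, so $A$ is compact.

We claim that $0\in\operatorname{conv}A$. Otherwise there is a unit vector $e$ with $\langle u,e\rangle<0$ for all $u\in A$. Then
$$\eta:=\min\{h(u):\|u\|=1,\ \langle u,e\rangle\ge0\}>0,$$
and $\langle u,\eta e\rangle\le h(u)$ for every unit vector $u$. By separation, $\eta e$ lies in every $Q_i$, a contradiction.

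By Carathéodory's theorem there are affinely independent $u_0,\dots,u_q\in A$ and numbers $t_l>0$ with $\sum_lt_lu_l=0$. Here $q\ge1$, and the $u_l$ span a space of dimension $q$. Let $L$ be its orthogonal complement in $V$. The relation $\sum_lt_lu_l=0$ shows that
$$\max_l\langle u_l,x\rangle>0,\qquad\forall x\in V\setminus L.\tag{2.8}$$

Apply the induction hypothesis in $L$ to the sets $Q_i\cap L$ and $K\cap L$. We obtain a cover of $K\cap L$ for which the left side of (2.2) is at most $3(d-q)$. Replace each set $D$ of this cover by $\{x\in K:\operatorname{dist}(x,D)\le\delta\}$. For small $\delta>0$, compactness preserves the disjointness relations in (2.7).

It remains to cover $K'=\{x\in K:\operatorname{dist}(x,K\cap L)\ge\delta\}$, where the distance to the empty set is $+\infty$. This set is compact and misses $L$. By (2.8) there is $\varepsilon>0$ such that the $q+1$ compact sets
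$$\{x\in K:\langle u_l,x\rangle\ge\varepsilon\},\qquad l=0,\dots,q,$$
cover $K'$. Since $h(u_l)=0$, each of them misses some $Q_i$, and we give it that index.

If $q\ge2$, the new sets add $2(q+1)\le3q$ to the left side of (2.2). If $q=1$, then $u_1=-u_0$. The two new sets are then disjoint, so we declare them a pair, and they add $4-1=3q$. In both cases the total is at most $3d$. $\square$

## 3 Convergence Results

We first prove that $(R_d)$ characterizes the convergence of Algorithm 2.1, and then derive more explicit tests. Step 4 of the proof combines the local argument used for finite families in [1, 9] with the Cauchy–Schwarz estimate that underlies quasi-cyclic orders [17].

**Theorem 3.1** *Let $s\ge1$ and $0\le d\le s$ be integers, and fix a schedule. The following statements are equivalent.*

*(a) The schedule satisfies $(R_d)$.*

*(b) Whenever $C\subset\mathbb R^s$, $f$, $\{S_i\}$ and $\{S_{k,i}\}$ satisfy $A_1$–$A_6$ and*
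$$\dim Sol(f,C)-\dim\Omega\le d,\tag{3.1}$$
*the sequences $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ of Algorithm 2.1, started at any $x^0\in C$, have a common limit $x^*\in\Omega$, and $x^*=\lim_{k\to\infty}Pr_\Omega(x^k)$.*

*If (a) fails, then (b) fails for a problem with $C=\mathbb R^s$, $f=0$ and $\inf_k\operatorname{dist}(x^k,\Omega)>0$. In particular, $(R_s)$ is necessary and sufficient for convergence to a solution on all problems in $\mathbb R^s$ that satisfy $A_1$–$A_6$.*

**Proof.** Steps 1–5 show that (a) implies (b). Steps 6–8 prove the converse. Put
$$g_{k,i}=\|S_{k,i}(w^k)-w^k\|,\qquad\Delta_k=\sum_{i}\lambda_{k,i}g_{k,i}^2,\qquad\Delta(I)=\sum_{k\in I}\Delta_k.$$

**Step 1.** For each $z\in\Omega$ the sequence $\{\|x^k-z\|\}$ is nonincreasing. Moreover,
$$\sum_k\Delta_k<\infty,\qquad\|w^k-x^k\|\to0,\qquad\|y^k-x^k\|\to0,\qquad\|w^{k+1}-w^k\|\to0.$$
The set $K$ of cluster points of $\{w^k\}$ is a nonempty compact subset of $Sol(f,C)$, and $\operatorname{dist}(w^k,K)\to0$.

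*Proof of Step 1.* For bounded vectors $b_l$ and weights $\mu_l\ge0$ of sum one,
$$\Big\|\sum_l\mu_lb_l\Big\|^2=\sum_l\mu_l\|b_l\|^2-\frac12\sum_{l,l'}\mu_l\mu_{l'}\|b_l-b_{l'}\|^2.$$
Apply this to $w^k-z$ and the vectors $S_{k,i}(w^k)-z$, whose norms are at most $\|w^k-z\|$ by $A_6$. Together with (2.5), it gives
$$\|x^{k+1}-z\|^2\le\|w^k-z\|^2-\alpha_k\Delta_k\le\|x^k-z\|^2-\|w^k-x^k\|^2-a\Delta_k.$$
Also $\|x^{k+1}-w^k\|^2\le\Delta_k$ by the Cauchy–Schwarz inequality. The assertions follow by summation and Lemma 2.3.

**Step 2.** If $K\cap\Omega\ne\emptyset$, the conclusion of (b) holds. This is the case when $K$ is a singleton.

*Proof of Step 2.* If $x^*\in K\cap\Omega$, the nonincreasing sequence $\{\|x^k-x^*\|\}$ has a subsequence tending to zero. Hence $x^k$, $y^k$, $w^k$ and $Pr_\Omega(x^k)$ all tend to $x^*$.

If $K=\{p\}$, then $g_{k,i}\to\|S_i(p)-p\|$ for each $i$. Since $\sum_k\lambda_{k,i}g_{k,i}^2<\infty$, condition (2.4) forces $S_i(p)=p$. So $p\in\Omega$.

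In Steps 3–5 we suppose that $K\cap\Omega=\emptyset$, so that $K$ has more than one point, and we derive a contradiction.

**Step 3.** There are a $d$-pattern $(\Lambda,M)$ and compact sets $D_i$ ($i\in\Lambda$) with union $K$ such that $D_i\cap Fix(S_i)=\emptyset$ for $i\in\Lambda$, and $D_i\cap D_{i'}=\emptyset$ for $\{i,i'\}\in M$.

*Proof of Step 3.* Let $Q=\operatorname{conv}K\subset Sol(f,C)$ and $d'=\dim Q$. By Step 1, all points of $K$ have the same distance from any given $z\in\Omega$. Subtracting the squared distances from two points $z,z'$ gives
$$\langle p-p',z-z'\rangle=0,\qquad\forall p,p'\in K,\quad\forall z,z'\in\Omega.$$
So the direction spaces of $Q$ and $\Omega$ are orthogonal subspaces of the direction space of $Sol(f,C)$. Therefore $d'\le d$ by (3.1), and $Q\cap\Omega$ contains at most one point.

Moreover, $d'\ge2$. Otherwise $K$ would lie on both a line and a sphere, and so would have exactly two points. This is impossible because $\operatorname{dist}(w^k,K)\to0$ and $\|w^{k+1}-w^k\|\to0$.

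The sets $Q_i=Q\cap Fix(S_i)$ are compact and convex, and their intersection is $Q\cap\Omega$.

*Case 1.* $Q\cap\Omega=\{z\}$. Take $z$ as the origin and apply Lemma 2.4 in the affine hull of $Q$.

*Case 2.* $Q\cap\Omega=\emptyset$. By Helly's theorem, $\bigcap_{i\in\Lambda}Q_i=\emptyset$ for some $\Lambda$ with $|\Lambda|\le d'+1$. Hence $\max_{i\in\Lambda}\|x-S_i(x)\|\ge\varepsilon$ on $K$ for some $\varepsilon>0$. Take $D_i=\{x\in K:\|x-S_i(x)\|\ge\varepsilon\}$ and $M=\emptyset$. Then (2.2) holds because $2(d'+1)\le3d'\le3d$.

**Step 4.** For every $\eta>0$ and every finite $J\subset E$ there are $\kappa>0$ and $k_0$ such that
$$k_0\le k<l,\quad\|w^l-w^k\|\ge\eta\quad\Longrightarrow\quad\Delta([k,l))\ge\frac{\kappa}{1+\theta_J([k,l))}.\tag{3.2}$$

*Proof of Step 4.* Let $p\in K$. The distance $\|S_{n,i}(w^n)-p\|$ is at most $\|w^n-p\|$ if $S_{n,i}(p)=p$, and it is always at most $\|w^n-p\|+g_{n,i}$. Since $p\in Sol(f,C)$, inequality (2.5) gives
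$$\|w^{n+1}-p\|\le\|x^{n+1}-p\|\le\|w^n-p\|+\sum_{i:\,S_{n,i}(p)\ne p}\lambda_{n,i}g_{n,i}.\tag{3.3}$$

As $J$ is finite, there is $\rho_p\in(0,\eta/2)$ such that $\|x-S_i(x)\|\ge\rho_p$ whenever $x\in C$, $\|x-p\|\le\rho_p$, $i\in J$ and $S_i(p)\ne p$. Cover $K$ by finitely many open balls with centres $p\in K$ and radii $\rho_p/2$, and let $\rho$ be the least of these $\rho_p$. Choose $k_0$ so that, for all $n\ge k_0$, the point $w^n$ lies in one of the balls and $S_{n,i}=S_i$ for all $i\in J$.

Let $k,l$ be as in (3.2), put $I=[k,l)$, and let $p$ be the centre of a ball containing $w^k$. Then $\|w^l-p\|>\rho_p$. Let $t\in(k,l]$ be the first integer with $\|w^t-p\|>\rho_p$, and sum (3.3) over $k\le n<t$. In the terms with $i\in J$ we have $g_{n,i}\ge\rho_p$, hence $g_{n,i}\le g_{n,i}^2/\rho_p$. To the other terms we apply the Cauchy–Schwarz inequality. This yields
$$\frac{\rho_p}2\le\frac{\Delta(I)}{\rho_p}+\sqrt{\theta_J(I)\Delta(I)}.$$
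One of the two terms on the right is at least $\rho_p/4$. Thus (3.2) holds with $\kappa=\rho^2/16$.

**Step 5.** Some $d$-route is an escape route. This contradicts (a) and so proves (b).

*Proof of Step 5.* Take the sets $D_i$ from Step 3. By compactness there is $\delta>0$ such that $\operatorname{dist}(D_i,D_{i'})>\delta$ for $\{i,i'\}\in M$, and
$$\|x-S_i(x)\|\ge\delta\quad\text{whenever }i\in\Lambda,\ x\in C,\ \operatorname{dist}(x,D_i)\le\delta.$$
Fix $\eta>0$ with $4\eta\le\delta$ and $2\eta<\operatorname{diam}K$. Pointwise convergence of nonexpansive mappings is uniform on compact sets. So there is $n_0$ such that, for all $k\ge n_0$ and $i\in\Lambda$,
$$\|w^{k+1}-w^k\|\le\eta,\qquad\operatorname{dist}(w^k,K)\le\eta,\qquad\|S_{k,i}(w^k)-S_i(w^k)\|\le\delta/2.$$

Let $n_{j+1}$ be the first $l>n_j$ with $\|w^l-w^{n_j}\|\ge\eta$. It exists because $\operatorname{diam}K>2\eta$, and it satisfies $\|w^{n_{j+1}}-w^{n_j}\|\le2\eta$. Choose $i_j\in\Lambda$ with $\operatorname{dist}(w^{n_j},D_{i_j})\le\eta$. Then $\operatorname{dist}(D_{i_j},D_{i_{j+1}})\le4\eta\le\delta$, so $\{i_j,i_{j+1}\}\notin M$. We have constructed a $d$-route.

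For $k\in I_j$ and $i\in\{i_j,i_{j+1}\}$ we have $\operatorname{dist}(w^k,D_i)\le4\eta$, and hence $g_{k,i}\ge\delta/2$. Therefore
$$\lambda_{i_j}(I_j)+\lambda_{i_{j+1}}(I_j)\le8\delta^{-2}\Delta(I_j).$$
The route does not depend on $J$. For each finite $J\subset E$, Step 4 gives $1/(1+\theta_J(I_j))\le\Delta(I_j)/\kappa$ for all large $j$. Since $\sum_j\Delta(I_j)<\infty$, (2.3) follows.

In the remaining steps $C=\mathbb R^s$ and $f=0$. Thus $Sol(f,C)=\mathbb R^s$ and $w^k=x^k$.

**Step 6.** If (2.4) fails, then (b) fails.

*Proof of Step 6.* Let $\sum_k\lambda_{k,i}<\infty$. Let $S_i$ and all $S_{k,i}$ be the projection onto $\{x:x_1\le0\}$, and let all other mappings be the identity. Then $\dim\Omega=s$. For $x^0=(1,0,\dots,0)$ we get
$$\operatorname{dist}(x^k,\Omega)=\prod_{n<k}(1-\lambda_{n,i}).$$
The factors are at least $a$ and the $\lambda_{n,i}$ are summable, so the product has a positive limit.

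From now on we are given an escape route with $d$-pattern $(\Lambda,M)$.

**Step 7.** There are a subspace $V\subset\mathbb R^s$ with $\dim V\le d$ and unit vectors $p_i\in V$ ($i\in\Lambda$) with the following two properties. If $i\ne i'$ and $\{i,i'\}\notin M$, the angle between $p_i$ and $p_{i'}$ is $\pi/2$ or $2\pi/3$. The closed convex cones
$$F_i=V^\perp+\operatorname{cone}\{p_l:l\in\Lambda\setminus\{i\}\}$$
satisfy $\bigcap_{i\in\Lambda}F_i=V^\perp$. Here $\operatorname{cone}\emptyset=\{0\}$.

*Proof of Step 7.* Divide $\Lambda$ into groups: the pairs of $M$, as many triples as possible, and at most two singletons. Assign mutually orthogonal subspaces to the groups as follows.

- A pair receives a line and its two unit vectors.
- A triple receives a plane and three unit vectors at mutual angles $2\pi/3$.
- A singleton receives a line and one unit vector.

The sum $V$ of these subspaces has dimension
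$$|M|+\Big\lceil\frac{2(|\Lambda|-2|M|)}3\Big\rceil=\Big\lceil\frac{2|\Lambda|-|M|}3\Big\rceil\le d\le s.$$
For every group $B$ we have $\bigcap_{i\in B}\operatorname{cone}\{p_l:l\in B\setminus\{i\}\}=\{0\}$. Hence a point of $\bigcap_iF_i$ has zero component in the subspace of each group.

**Step 8.** Put $S_i=Pr_{F_i}$ for $i\in\Lambda$ and $S_i=\mathrm{Id}$ otherwise, so that $\Omega=V^\perp$ and (3.1) holds. There are mappings $S_{k,i}$ satisfying $A_6$ and a point $x^0$ such that $\operatorname{dist}(x^k,\Omega)\ge1/4$ for all $k$.

*Proof of Step 8.* Let $E_1\subset E_2\subset\cdots$ be finite sets with union $E$. By (2.3) there are $j_1<j_2<\cdots$ with
$$\sum_{j\ge j_n}\frac1{1+\theta_{E_n}(I_j)}\le2^{-n}.$$
For $j_n\le j<j_{n+1}$ put $J_j=E_n$ and $\Theta_j=\theta_{J_j}(I_j)$. Then $\sum_{j\ge j_1}1/(1+\Theta_j)\le1$, and each $i\in E$ lies in $J_j$ for all large $j$. After deleting finitely many intervals and renumbering, we may assume that
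$$\sum_{j\ge0}\frac1{\Theta_j}\le\frac1{32},\qquad\sum_{j\ge0}\big[\lambda_{i_j}(I_j)+\lambda_{i_{j+1}}(I_j)\big]\le\frac14.\tag{3.4}$$
For $k\in I_j$ put $\tau_k=\sum_{i\notin J_j}\lambda_{k,i}$, so that $\sum_{k\in I_j}\tau_k=\Theta_j$.

Let $R$ be a plane rotation through an angle $\varphi\in[0,\pi/2]$, and let $\tau\in[0,1]$. Then $(1-\tau)\mathrm{Id}+\tau R$ is a rotation through an angle $\psi(\tau,\varphi)\in[0,\varphi]$ multiplied by a factor $\ell\in(0,1]$. The angle is continuous in $\varphi$, and $\ell\sin\psi=\tau\sin\varphi$. We have
$$\ell^2=1-2\tau(1-\tau)(1-\cos\varphi)\ge1-\tau\varphi^2,\qquad\psi(\tau,\varphi)\ge\tau\sin\varphi\ge\frac{2\tau\varphi}\pi.\tag{3.5}$$

If $i_j=i_{j+1}$, put $\varphi_j=0$ and $R_j=\mathrm{Id}$. Otherwise consider $\sum_{k\in I_j}\psi(\tau_k,\varphi)$. This sum vanishes at $\varphi=0$ and is at least $8/\pi>2\pi/3$ at $\varphi=4/\Theta_j$. So for some $\varphi_j\le4/\Theta_j$ it equals the angle between $p_{i_j}$ and $p_{i_{j+1}}$. Let $R_j$ rotate the plane of these two vectors through $\varphi_j$, from $p_{i_j}$ towards $p_{i_{j+1}}$, and fix the orthogonal complement of this plane.

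Define $S_{k,i}=\mathrm{Id}$ for $k<n_0$, and for $k\in I_j$ define
$$S_{k,i}=\begin{cases}S_i,&i\in J_j,\\R_j\circ S_i,&i\notin J_j.\end{cases}$$
These mappings are nonexpansive and fix $V^\perp$ pointwise. Since $\varphi_j\to0$ and the sets $J_j$ exhaust $E$, condition $A_6$ holds. Take $x^0=p_{i_0}$, so that $x^{n_0}=p_{i_0}$.

We compare $\{x^k\}$ with the sequence in $V$ given by
$$u^{n_0}=p_{i_0},\qquad u^{k+1}=(1-\tau_k)u^k+\tau_kR_j(u^k)\quad(k\in I_j).$$
By the choice of $\varphi_j$, each $u^{n_j}$ is a positive multiple of $p_{i_j}$, and $u^k\in\operatorname{cone}\{p_{i_j},p_{i_{j+1}}\}$ for $k\in I_j$. By (3.4) and (3.5),
$$1\ge\|u^k\|^2\ge1-\sum_j\Theta_j\varphi_j^2\ge1-\sum_j\frac{16}{\Theta_j}\ge\frac12.$$

Let $k\in I_j$. Then $S_i(u^k)=u^k$ unless $i\in\{i_j,i_{j+1}\}$. For those indices $\|S_i(u^k)-u^k\|\le\|u^k\|\le1$, because $0\in F_i$. Hence the nonexpansive mapping $U_k=\alpha_k\mathrm{Id}+\sum_i\lambda_{k,i}S_{k,i}$ satisfies
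$$\|U_k(u^k)-u^{k+1}\|\le\lambda_{k,i_j}+\lambda_{k,i_{j+1}}.$$
Since $x^{k+1}=U_k(x^k)$, summation and (3.4) give $\|x^k-u^k\|\le1/4$ for all $k\ge n_0$. Therefore
$$\operatorname{dist}(x^k,V^\perp)\ge\frac1{\sqrt2}-\frac14>\frac14.$$
For $k<n_0$ this distance equals $1$. The theorem is proved. $\square$

**Corollary 3.2** *Assume $A_1$–$A_6$ and (2.4). The sequences of Algorithm 2.1 have a common limit in $\Omega$ in each of the following cases:*

*(a) $\mathcal I$ has one element;*

*(b) $\mathcal I$ is finite and $E=\mathcal I$;*

*(c) $\dim Sol(f,C)-\dim\Omega\le1$.*

**Proof.** In (a) every route has a constant index. The same is true of every $1$-route, since (2.2) with $d=1$ forces $|\Lambda|=1$ or $M=\{\Lambda\}$. By (2.4), a route with a constant index violates (2.3). This proves (a) and (c). In (b), the choice $J=E$ makes every term of (2.3) at least $1$. $\square$

Case (a) is the corrected theorem of [2], under the weaker requirements $\alpha_k\ge a$ and $\sum_k(1-\alpha_k)=\infty$. Case (b) corresponds to the results for finite families [1, 8, 9, 17]. For simultaneous steps, case (c) extends the full-dimensional case of [12] by one dimension.

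The next test involves only $2d$ mappings at a time. The same number occurs in Katchalski's Helly-type theorem on the dimension of intersections [11].

**Corollary 3.3** *Let $d\ge1$. Suppose that for every nonempty $\Lambda\subset\mathcal I$ with $|\Lambda|\le2d$ there are a finite set $J\subset E$ and pairwise disjoint intervals $W_n$ such that*
$$\sum_n\min\Big\{\frac1{1+\theta_J(W_n)},\ \min_{i\in\Lambda}\lambda_i(W_n)\Big\}=\infty.\tag{3.6}$$
*Then $(R_d)$ holds.*

**Proof.** One-element sets $\Lambda$ give (2.4). Consider a $d$-route. Since $|M|\le|\Lambda|/2$, (2.2) gives $|\Lambda|\le2d$. Take $J$ and $W_n$ as in (3.6), and discard the finitely many $W_n$ that meet $[0,n_0)$. Put $b_k=\lambda_{k,i_j}+\lambda_{k,i_{j+1}}$ for $k\in I_j$.

If $W_n$ contains some $I_j$, its term in (3.6) is at most $1/(1+\theta_J(I_j))$. Otherwise $W_n\subset I_j\cup I_{j+1}$ for some $j$, and its term is at most $\lambda_{i_{j+1}}(W_n)\le\sum_{k\in W_n}b_k$. The $W_n$ are disjoint, so the series (2.3) dominates what remains of (3.6), and it diverges. $\square$

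For a sequential schedule with order $c$, call an interval $W$ *$\Lambda$-complete* if $\Lambda\subset c(W)$. Adapting the terminology of [17], call a nonempty finite set $\Lambda$ *quasi-cyclic* if there are pairwise disjoint $\Lambda$-complete intervals $W_n$ with $\sum_n1/|W_n|=\infty$. These intervals may depend on $\Lambda$ and may be arbitrarily far apart.

**Corollary 3.4** *Let the schedule be sequential and let $d\ge1$.*

*(a) If every nonempty set of at most $2d$ indices is quasi-cyclic, then $(R_d)$ holds.*

*(b) If $E=\emptyset$ and $(R_d)$ holds, then every nonempty set of at most $\lfloor3d/2\rfloor$ indices is quasi-cyclic.*

**Proof.** (a) With $J=\emptyset$, a $\Lambda$-complete interval $W$ contributes at least $(1-b)/(2|W|)$ to (3.6).

(b) Suppose that $2|\Lambda|\le3d$ and that $\Lambda$ is not quasi-cyclic. By (2.4) each index occurs infinitely often. Cut the nonnegative integers into consecutive $\Lambda$-complete intervals $W_1,W_2,\dots$, each as short as possible. Let $t_n$ be the last element of $W_n$. The index $l_n=c(t_n)$ lies in $\Lambda$ and occurs nowhere else on $W_n$.

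Let $W_n'$ be a shortest $\Lambda$-complete interval containing $t_n$. Then
$$|W_n'|\le\min\{|W_n|,\,|W_{n+1}|+1\},$$
so $W_n'\subset W_n\cup W_{n+1}$. The $W_n'$ with even $n$ are therefore disjoint, and so are those with odd $n$. Hence $\sum_n1/|W_n'|<\infty$.

For large $n$ the integers $\rho_n=\lfloor(|W_n'|-1)/8\rfloor$ are positive and have summable reciprocals. The interval $[t_n-2\rho_n,t_n+2\rho_n)$ contains $t_n$ and is shorter than $W_n'$, so some $l_n'\in\Lambda$ does not occur on it. For large $n$, take the points
$$t_n-2\rho_n,\qquad t_n-\rho_n,\qquad t_n+\rho_n,\qquad t_n+2\rho_n$$
as the integers of a route, with respective indices $l_n,l_n',l_n',l_{n+1}$. The four intervals starting at these points have lengths $\rho_n$, $2\rho_n$, $\rho_n$ and
$$|W_{n+1}|-2\rho_n-2\rho_{n+1}\ge|W_{n+1}|/2\ge\rho_n.$$
Neither $i_j$ nor $i_{j+1}$ occurs on $I_j$, and $\theta_\emptyset(I_j)\ge(1-b)|I_j|$. So this is an escape route with the $d$-pattern $(\Lambda,\emptyset)$, contrary to $(R_d)$. $\square$

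**Example 3.5** *For $d\ge2$, both numbers in Corollary 3.4 are best possible. For every $d\ge1$, Condition $(R_{d+1})$ is strictly stronger than $(R_d)$.*

Let $\mathcal I=\{1,\dots,m\}$ with $m\ge3$, let $E=\emptyset$ and $\alpha_k=1/2$, and let $M_0$ be a set of disjoint pairs in $\mathcal I$. The graph on $\mathcal I$ whose edges are the pairs outside $M_0$ is connected. Choose a walk $l_1,l_2,\dots$ that uses every edge infinitely often. Let the order be the concatenation of blocks $B_1,B_1',B_2,B_2',\dots$, where $B_n$ consists of $2^n$ copies of a list of $\mathcal I\setminus\{l_n\}$, and $B_n'$ consists of $2^n$ copies of a list of $\mathcal I\setminus\{l_n,l_{n+1}\}$. Then (2.4) holds. We claim that
$$(R_d)\text{ holds}\iff2m-|M_0|>3d.\tag{3.7}$$

If $2m-|M_0|\le3d$, the blocks themselves, with the indices $l_1,l_1,l_2,l_2,\dots$, form an escape route with pattern $(\mathcal I,M_0)$.

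Conversely, take any escape route with a $d$-pattern $(\Lambda,M)$. By (2.3), $|I_j|\to\infty$, and for large $j$ neither $i_j$ nor $i_{j+1}$ occurs on $I_j$. For large $n$, every index except $l_n$ occurs on the interval $I_j$ that contains the middle of $B_n$. So $i_j=i_{j+1}=l_n$ for this $j$. On each interval lying between this one and the corresponding one for $n+1$, every index other than $l_n$ and $l_{n+1}$ occurs. Hence $\{i_j,i_{j+1}\}=\{l_n,l_{n+1}\}$ for some $j$. It follows that $\Lambda=\mathcal I$ and $M\subset M_0$, so $2m-|M_0|\le3d$. This proves (3.7).

Every nonempty proper subset of $\mathcal I$ is quasi-cyclic, since it has infinitely many disjoint complete intervals of length $m-1$. The set $\mathcal I$ is not quasi-cyclic, by Corollary 3.4(a) and (3.7) with $d$ large. Now let $d\ge2$.

- For $m=2d$ and $|M_0|=d$, Condition $(R_d)$ fails. So $2d$ cannot be lowered in Corollary 3.4(a).
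- For $m=\lfloor3d/2\rfloor+1$ and $M_0=\emptyset$, Condition $(R_d)$ holds and $(R_{d+1})$ fails. In particular, $\lfloor3d/2\rfloor$ cannot be raised in Corollary 3.4(b).

Finally, for $m=3$ and $M_0=\emptyset$, Condition $(R_1)$ holds and $(R_2)$ fails. Thus the bound $1$ in Corollary 3.2(c) is also optimal.

**Example 3.6** *For every $m\ge2$ there is a sequential schedule that satisfies $(R_d)$ whenever $2d<m$, but for which Algorithm 2.1 diverges on a problem in $\mathbb R^m$ with $S_{k,i}=S_i$ for all $k$ and $i$.*

Let $C=\mathbb R^m$, $f=0$ and $\alpha_k=1/2$. Let $e_1,\dots,e_m$ be the standard basis, with subscripts read modulo $m$. The indices are the pairs $(l,t)$, where $1\le l\le m$ and $t\in(0,1]$ is a dyadic rational. Fix an enumeration of them, and put
$$F_{l,t}=\Big\{x:\ x_{l+1}\cos\frac{\pi t}2\ge x_l\sin\frac{\pi t}2\Big\},\qquad S_{(l,t)}=2Pr_{F_{l,t}}-\mathrm{Id}.$$
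These mappings are nonexpansive and fix $0$. An iteration with index $(l,t)$ is the projection onto $F_{l,t}$, and $e_h\in F_{l,t}$ for $h\ne l$.

Start at $x^0=e_1$. In stage $n=1,2,\dots$, with $l\equiv n\pmod m$, first use the first $n$ indices whose first entry differs from $l$, in the enumerated order. Then use $(l,h2^{-n})$ for $h=1,\dots,2^n$.

The first part of the stage fixes $e_l$. The second part maps $e_l$ to $\cos(\pi2^{-n-1})^{2^n}e_{l+1}$. The projections are positively homogeneous, and the product of these factors over $n$ is positive. So $\{x^k\}$ does not converge.

On the other hand, a set of fewer than $m$ indices avoids some first entry $l$. It therefore has a complete interval of bounded length at the start of every large stage $n\equiv l\pmod m$, and so it is quasi-cyclic. Corollary 3.4(a) gives $(R_d)$ for $1\le d<m/2$, and $(R_0)$ is just (2.4).

## 4 Application to Variational Inequalities

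Let $F:C\to\mathbb R^s$, and let $Sol(F,C)$ be the set of points $x^*\in C$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in C$. The mapping $F$ is *pseudomonotone* if the bifunction $f(x,y)=\langle F(x),y-x\rangle$ is. For this bifunction and $v^k=F(z^k)$, Algorithm 2.1 takes the following form.

**Step 1.** *Compute $y^k=Pr_C\big(x^k-\frac1\beta F(x^k)\big)$ and $r(x^k)=x^k-y^k$. If $r(x^k)=0$, put $w^k=x^k$ and skip Step 2.*

**Step 2.** *Let $m_k$ be the least positive integer for which $z^k=x^k-\gamma^{m_k}r(x^k)$ satisfies*
$$(1-\gamma^{m_k})\langle F(z^k),r(x^k)\rangle\ge\sigma\|r(x^k)\|^2.$$
*Let $w^k$ be the projection of $x^k$ onto $\{x\in C:\langle F(z^k),x-z^k\rangle\le0\}$.*

**Step 3.** *Put $x^{k+1}=\alpha_kw^k+\sum_i\lambda_{k,i}S_{k,i}(w^k)$.*

**Theorem 4.1** *Let $s\ge1$ and $0\le d\le s$, and fix a schedule. Consider all problems in which $F:C\to\mathbb R^s$ is continuous and pseudomonotone, $\Omega=\bigcap_iFix(S_i)\cap Sol(F,C)$ is nonempty, $A_5$ and $A_6$ hold, and $\dim Sol(F,C)-\dim\Omega\le d$. The sequences $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ have a common limit in $\Omega$ for every such problem and every $x^0\in C$ if and only if the schedule satisfies $(R_d)$. In that case the limit equals $\lim_{k\to\infty}Pr_\Omega(x^k)$.*

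**Proof.** Conditions $A_1$–$A_3$ hold for $f(x,y)=\langle F(x),y-x\rangle$. Condition $A_4$ holds because $F$ is bounded on compact sets. So sufficiency follows from Theorem 3.1. The counterexamples in that theorem have $f=0$, which corresponds to $F=0$, and so they prove necessity. $\square$
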